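# Approximating the Feedback Vertex Set Problem within $2-1/\mathrm{polylog}\,n$ in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A *feedback vertex set* of an undirected graph is a set of vertices whose deletion leaves a forest. Given a graph with $n$ vertices, $m$ edges, and nonnegative vertex weights, a randomized algorithm is presented that finds such a set in expected time $O(n+m)$ on a random access machine. With probability at least $3/4$, and also in expectation, the weight of the set is at most $2-c/\log^7 n$ times the minimum, where $c>0$ is an absolute constant. For unit weights, with some vertices possibly forbidden, the ratio is $2-c/\log^7(k+2)$, where $k$ is the size of an optimal solution. This improves the ratio $4-2/n$ obtained in linear time for the latter case by Bar-Yehuda, Geiger, Naor, and Roth. It also improves both the ratio and the running time of the later, deterministic, 2-approximation algorithms.

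The same guarantees follow for the vertex cover problem and for the loop cutset problem of Bayesian inference.

## 1 Introduction

Let $G$ be an undirected graph with $n\ge2$ vertices and $m$ edges, possibly with parallel edges and self-loops, and let $w:V(G)\to[0,\infty]$ assign weights to its vertices. A set $F\subseteq V(G)$ is a *feedback vertex set* if $G-F$ is a forest. The *weighted feedback vertex set (WFVS) problem* asks for such a set of least weight. We denote this weight by $\mu=\mu(G,w)$ and assume that it is finite. The *performance ratio* of $F$ is $w(F)/\mu$. In the *unweighted* problem all weights are $1$ or $\infty$; vertices of infinite weight are called *blackout* vertices.

Bar-Yehuda, Geiger, Naor, and Roth [BGNR98] gave a linear-time algorithm with ratio $4-2/n$ for the unweighted problem, and a polynomial-time algorithm with ratio $4\log_2 n$ for general weights. Becker and Geiger [BG96] and Bafna, Berman, and Fujito [BBF99] lowered the ratio to 2 for general weights, the former in time $O(m+n\log n)$. These algorithms were cast in primal-dual form in [CGHW98], and the ratio 2 was recently obtained by iterative rounding as well [CCK26]. The published refinements known to us subtract from 2 only a term of order $1/m$, or of order $1/\Delta$ in graphs of maximum degree $\Delta$.

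The WFVS problem contains the vertex cover problem. Every constant ratio below 2 is therefore hard to attain under the Unique Games Conjecture [KR08], and NP-hard according to the preprint [Op26]. What can be improved is the margin below 2, and the running time. For vertex cover, margins of order $\log\log n/\log n$ [BE85, MS85] and $1/\sqrt{\log n}$ [Ka09] are attained in polynomial, but not linear, time. We obtain a margin of order $1/\log^7 n$ for the WFVS problem by a randomized algorithm that runs in expected linear time.

In Section 2, we compute a feedback vertex set $F$ such that, for every feedback vertex set $F^*$,
$$(1-o(1))\,w(F)\le 2w(F^*)-\tfrac1{16}\,w(F^*\setminus F).$$
Thus, if the ratio of $F$ is close to 2, an optimal solution lies almost entirely inside $F$ and takes up about half of it. The algorithm uses the local-ratio method [BE85], the reductions of [BGNR98], and the degree-based charges and reverse deletion of [BG96, BBF99]. Additional rules produce the negative term.

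In Section 3, we find a heavy independent set in a graph that has an independent set of nearly half its total weight. The analysis adapts the cut-matching game of Khandekar, Rao, and Vazirani [KRV09]. A signed form of that game was used for the bipartiteness ratio in [SYY25].

In Section 4, we express the cycles through $F$ as pairwise conflicts, and apply the algorithm of Section 3 to a small random sample of the conflicts. The sampling lemma is in the spirit of the filtering method of [LMSV11]. This finds a part of $F$ that can be returned to the graph, and yields our main result, Theorem 11. Section 5 treats loop cutsets.

One motivation, discussed in [BGNR98], comes from constraint satisfaction. A network of binary constraints can be solved by trying all assignments to a feedback vertex set and solving a forest for each. Let the weight of a variable be the logarithm of its domain size. If the best set requires $P$ assignments, then ours requires at most $P^{2-c/\log^7 n}$ with probability at least $3/4$.

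Running times refer to a random access machine with words of $O(\log(n+m))$ bits and a source of random words. The input weights are used only in Lemma 1, through comparisons and one rounded quotient per vertex, which we count as unit-cost operations.

## 2 The Initial Feedback Vertex Set

By bucket sorting, we keep at most two copies of each edge and one self-loop at each vertex. The degree $d(v)$ of a vertex, to which a self-loop contributes 2, is then at most $2n$. Instances with a bounded number of vertices are solved by exhaustive search, so we assume that $n$ exceeds a suitable absolute constant. Put $\eta=n^{-1/2}$.

### 2.1 Reduction graphs and charges

**Lemma 1** *In expected linear time one can either solve the instance exactly, or compute integer weights $n^2\le w'(v)\le 2n^6$ with the following property. A feedback vertex set with ratio $R\le3$ for $w'$ has ratio at most $(1+1/n)R$ for $w$.*

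**Proof.** Give each edge the smaller of the weights of its ends, and compute a maximum-weight spanning forest in expected linear time [KKT95]. We may assume that some edge lies outside the forest. Let $\lambda$ be the largest weight of such an edge. That edge closes a cycle whose vertices all weigh at least $\lambda$, while the vertices of weight at most $\lambda$ form a feedback vertex set. Hence $\lambda\le\mu\le n\lambda$, and we are done if $\lambda=0$. Otherwise set
$$w'(v)=n^2\bigl(1+\min\{\lfloor n^2w(v)/\lambda\rfloor,\;n^4\}\bigr).$$
Then $\mu(G,w')\le n^4\mu/\lambda+n^3\le(1+1/n)\,n^4\mu/\lambda\le2n^5$. A set with ratio at most 3 therefore contains no vertex at which the minimum equals $n^4$. All other vertices satisfy $w'(v)\ge n^4w(v)/\lambda$. □

From now on $w$ denotes these integer weights. We return to the original weights in Theorem 11.

Two of our algorithms dismantle a working graph $H$, initially $G$. The vertices and edges of $H$ are its *elements*. Each element $x$ has a *residual weight* $r(x)\ge0$, which is infinite for the original edges. Each element of finite residual weight has an *owner* in $V(G)$; a vertex is its own owner. There are three operations.

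- To *remove* an element is to delete it. A vertex is deleted together with its edges.
- To *charge* an element is to decrease its residual weight. The amount also counts as charged to the owner.
- To *bypass* a vertex $v$ of degree 2, with distinct edges $e$ and $f$, is to replace $e,v,f$ by one edge joining the other ends of $e$ and $f$. The new edge inherits its residual weight and owner from whichever of $e,v,f$ has the least residual weight.

Degrees never increase, and distinct elements have distinct owners. Each edge of $H$ stands for a path of $G$, possibly closed, and its owner, if any, is an interior vertex of that path. An element is *exhausted* if its residual weight is at most $\eta$ times the initial residual weight of its owner.

A *solution* of $H$ is a set $X$ of elements such that $H-X$ is a forest. Write $X^V$ and $X^E$ for its vertices and edges, and let $\nu(H)=|E(H)|-|V(H)|$. Since $H-X$ has at most $|V(H)|-|X^V|$ edges, every solution satisfies
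$$\sum_{v\in X^V}(d(v)-1)+|X^E|\;\ge\;\nu(H).\tag{1}$$

A *clock step* charges every vertex at rate $6(d(v)-1)$ and every edge at rate 7, for a common duration. The duration must leave all residual weights nonnegative and some element exhausted. We take clock steps only when all degrees are at least 2, and all vertices that may later be bypassed have degree at least 3. Consequently, the rate at which an owner is charged never increases from one clock step to the next.

**Lemma 2** *Suppose that the initial residual weights of the vertices are integers between $n^2$ and $n^{O(1)}$. Then the clock steps can be implemented in time $O(n)$, plus $O(1)$ per clock step and per other change to an element or to its degree.*

**Proof.** Let $b$ be the least integer with $2^{1-b}\le\eta$. A *grid point* is a nonnegative integer with at most $b$ significant bits. The gap after a grid point $t$ is at most $\max\{1,\eta t\}$, and there are $O(\sqrt n\log n)$ grid points up to $n^{O(1)}$.

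The total duration $t$ of the clock steps so far is kept at a grid point. The *deadline* of an element $x$ with finite residual weight and rate $a>0$ is $t+r(x)/a$, rounded down to a grid point. It is computed in constant time with a table of leading bits, and advancing the clock does not change it. We keep one bucket of elements per grid point, and store each residual weight with the time of its last update. A clock step advances $t$ to the first nonempty bucket, so the buckets are scanned only once.

An element $x$ of that bucket has $r(x)<a\max\{1,\eta t\}$. Let $r_0$ be the initial residual weight of its owner. Since rates do not increase, $at\le r_0$. Also $a\le12n\le\eta r_0$. Hence $x$ is exhausted. □

### 2.2 The primal-dual algorithm

Call a tree *large* if it has at least four vertices. An element $x$ of a solution $X$ is *blocked* if putting $x$ back into $H-X$ creates a cycle or connects two large trees. In particular, both ends of a blocked edge are outside $X$.

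To *charge a pattern* is to charge the largest integer multiple of it that keeps all residual weights nonnegative. For the patterns below this leaves an element of residual weight less than 5, which is exhausted.

> **Algorithm FirstSet** (*Input:* $(G,w)$; *Output:* feedback vertex set $F$)
>
> $H\leftarrow G$; $r(v)\leftarrow w(v)$ for every vertex $v$;
>
> **while** $H$ is not empty **do** apply one of the following rules, using rule 6 only if no other rule applies:
>
> 1. Remove a vertex of degree at most 1.
> 2. Bypass a vertex of degree 2 that has no self-loop.
> 3. If $e$ is a self-loop at $v$, charge the pattern with 1 on $v$ and on $e$.
> 4. If edges $e\ne f$ both join $u\neq v$, where $d(v)\le4$ and $r(e)\le r(f)$, charge the pattern with 2 on $u$ and $v$, and 3 on $e$.
> 5. If adjacent vertices $a,b$ of degree 3 have two common neighbors $u,v$, charge the pattern with 5 on $a$ and $b$, and 3 on $u$, $v$, and the five edges incident with $a$ or $b$.
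> 6. Take a clock step.
>
> After each use of rules 3–6, remove an exhausted element.
>
> $F\leftarrow\emptyset$; undo the iterations in reverse order:
>
> - for rule 1, leave $F$ unchanged;
> - for rule 2, if the new edge is in $F$, replace it by the element from which it inherited;
> - for rules 3–6, add the removed element $x$ to $F$ if and only if $x$ is blocked in the solution $F\cup\{x\}$.

Let $H_i$ be the graph at the start of iteration $i$, and let $F_i$ be the set $F$ just after that iteration is undone.

**Lemma 3** *Each $F_i$ is a solution of $H_i$ in which every element is blocked. The output $F=F_1$ consists of vertices, and* FirstSet *runs in linear time.*

**Proof.** We use backward induction on $i$. Undoing rule 1 adds a leaf or an isolated vertex to the forest. Undoing rule 2 subdivides an edge of the forest, adds a leaf or an isolated vertex, or leaves the forest unchanged. If an edge of $F$ is replaced, its replacement is blocked for the same reason as the edge was. Undoing rules 3–6 either adds a blocked element to $F$, or extends the forest without creating a cycle or merging two large trees. In all cases $F$ remains a solution, and blocked elements remain blocked. Elements of $F$ have finite residual weight, so $F_1$ contains no edge of $G$.

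Each iteration decreases the number of elements. We keep a list of self-loops for rule 3. Rules 1, 2, 4, and 5 can be recognized in constant time from a vertex of degree at most 4. It suffices to examine a vertex at the start, after a rule was found at it, and whenever its edges change. By Lemma 2, the first loop takes linear time.

In the reverse pass, each vertex of the forest carries the name of its tree, and each tree has a list of its vertices and their number. Whether $x$ is blocked is then tested in time $O(1+d(x))$ for a vertex and $O(1)$ for an edge. A merge involves at most one large tree, so only trees with at most three vertices need to be renamed. This takes time of the same order. □

**Lemma 4** *Suppose that iteration $i$ is a clock step, and let $h=\sum_{v\in V(H_i)\setminus F_i}(d(v)-2)$. Then $|F_i|\le\frac34h$.*

**Proof.** The graph $H_i$ has no self-loops and has minimum degree at least 3. A *stub* of a tree $Q$ of $H_i-F_i$ is an end, at a vertex of $Q$, of an edge that is not in $Q$. The number of stubs of $Q$ is
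$$j=2+\sum_{v\in Q}(d(v)-2)\ \ge\ 2+|V(Q)|.$$
Assign each stub to its edge if the edge is in $F_i$. Otherwise assign it to the other end of the edge, which is in $F_i$. Every element of $F_i$ is blocked, so it has two stubs in one tree, or one stub in each of two large trees. Mark two such stubs for each element. It suffices to show that $Q$ has at most $\frac32(j-2)$ marked stubs.

This is clear if $j\ge6$. Otherwise $Q$ is not large, so its marked stubs come in pairs, each pair belonging to one element. If $j=5$, there are at most four of them.

If $j\le4$, then $Q$ is a single vertex of degree at most 4, or consists of two adjacent vertices of degree 3. Rules 3 and 4 do not apply. Hence there is no pair in the first case, and in the second case each pair belongs to a common neighbor of the two vertices. Since rule 5 does not apply, there is at most one such pair. □

We can now bound the weight of $F$.

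**Theorem 5** *The set $F$ computed by* FirstSet *satisfies, for every feedback vertex set $F^*$,*
$$(1-\eta)\,w(F)\;\le\;2w(F^*)-\tfrac1{16}\,w(F^*\setminus F).$$

**Proof.** In $H_i$, give the vertices of $F_i$ the coefficient 2, and give all other elements, including all edges, the coefficient $\theta=31/16$. The *value* of a function on a set of elements is the sum of the function over the set, weighted by these coefficients. Let $\mu_i$ be the least value of the residual weights on a solution of $H_i$, and let $c_i$ be the amount charged to $F_i$ in iteration $i$. We claim that
$$\mu_i\ge\mu_{i+1}+c_i.\tag{2}$$
The theorem follows from (2). Indeed, the owners of the elements of $F_i$ are exactly the vertices of $F$ that own an element of $H_i$, and each vertex of $F$ eventually owns an exhausted element. Hence $(1-\eta)w(F)\le\sum_ic_i\le\mu_1$, and $\mu_1\le 2w(F^*)-w(F^*\setminus F)/16$.

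Elements that survive an iteration keep their coefficients. After a removal, we restrict a solution to the remaining elements. After a bypass, we replace any of $e,v,f$ by the new edge. Neither change increases the value. This proves (2) for rules 1 and 2. For the other rules it suffices to find a solution $X$ attaining $\mu_i$ on which the charges have value at least $c_i$. We consider one unit of the pattern or of time.

*Rule 3.* The set $F_i$ contains at most one of $v,e$, and $X$ contains at least one.

*Rule 4.* If $X$ contains none of $u,v,e$, it contains $f$, and exchanging $f$ for $e$ does not increase its value. So assume that $X$ meets $\{u,v,e\}$. If $u,v\in F_i$, then $F_i$ is charged 4, and the value on $X$ is at least $\min\{4,3\theta\}=4$. Otherwise $F_i$ is charged at most $3\le2\theta$.

*Rule 5.* The set $X$ contains $a$ or $b$, or at least two of the seven other elements of the pattern. If $a,b\in F_i$, then $u,v\notin F_i$ because $a$ is blocked. In this case $F_i$ is charged 10, and the value on $X$ is at least $\min\{10,6\theta\}=10$. We show that otherwise $F_i$ is charged at most $9\le5\theta$.

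Suppose that $a\in F_i$ and $b\notin F_i$. At most one of $u,v$ is in $F_i$. If the edge $bu$ is in $F_i$, then $u\notin F_i$ and $b$ is not isolated in the forest, so neither $bv$ nor $v$ is in $F_i$. The case $bv\in F_i$ is symmetric. The charge is thus at most 8.

Suppose that $a,b\notin F_i$. If $u,v\in F_i$, only the edge $ab$ can be charged in addition. If exactly one of $u,v$ is in $F_i$, the three edges of the remaining triangle cannot all be blocked, since $a$ would be isolated. If $u,v\notin F_i$ and at least four of the five edges are in $F_i$, then some tree is contained in $\{a,b\}$, and an edge of $F_i$ from it to $u$ is not blocked. Thus $F_i$ contains at most three of the seven elements, and the charge is at most 9.

*Rule 6.* Let $\nu=\nu(H_i)$, so that $\sum_v(d(v)-2)=2\nu$. By Lemma 4, $F_i$ is charged at rate at most
$$6\sum_{v\in F_i^V}(d(v)-2)+7|F_i|\;\le\;6(2\nu-h)+\tfrac{21}4h\;=\;12\nu-\tfrac34h.$$
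We have $7\theta\ge12$ and $d(v)-1\le2(d(v)-2)$. By (1), the value of the rates on $X$ is at least
$$12\sum_{v\in X^V}(d(v)-1)+12|X^E|-\tfrac6{16}\sum_{v\notin F_i}(d(v)-1)\;\ge\;12\nu-\tfrac34h.\qquad\square$$

## 3 The Independent Set Problem

Throughout this section, $J$ is a graph with at most $N$ vertices, where $1000\le N\le n$. Its vertices have positive integer weights $r(v)\le n^{O(1)}$ of total $\rho$. A vertex with a self-loop belongs to no independent set. We set
$$L=\ln N,\qquad T=\lceil64L^2\rceil,\qquad \varepsilon=\frac1{70T}.\tag{3}$$

Given vertex capacities and a set $E'$ of edges without self-loops, a *greedy packing* $y$ is obtained as follows. The *slack* $s(v)$ of a vertex starts at its capacity. For each edge $uv\in E'$ in turn, set $y(uv)=\min\{s(u),s(v)\}$ and subtract this amount from both slacks. At the end, no edge of $E'$ has positive slack at both ends. Each edge with $y>0$ brings a slack to zero, so there are no more such edges than vertices.

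> **Algorithm SignWalk** (*Input:* $(J,r)$; *Output:* independent set $S$)
>
> Delete the vertices that have self-loops. Call a remaining vertex *low* if its degree is at most $T$.
>
> Color the low vertices greedily with $T+1$ colors, and record each color class.
>
> With capacities $r$, greedily pack the edges that have a low end. Record the set of low vertices with positive slack.
>
> Let $B$ be the set of the other vertices with positive slack, and let $\pi(v)$ be the slack of $v\in B$.
>
> **for** $t=1,\dots,T$ **do begin**
>
> - Choose $\xi\in\{-1,1\}^B$ uniformly at random, and compute $g=M_{t-1}\cdots M_1\xi$.
> - Split $B$ into the two classes $\{g\ge0\}$ and $\{g<0\}$.
> - With capacities $\pi$, compute a greedy packing $y_t$ of the edges that lie inside a class. For each class, record its set of vertices with positive slack.
> - Define the linear operator $M_t$ on $\mathbb R^B$ by
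> $$(M_tf)(u)=\sum_{uv}\frac{y_t(uv)}{\pi(u)}\cdot\frac{f(u)-f(v)}2 .$$
>
> **end;** $S\leftarrow$ a recorded set of largest weight $r$.

Every recorded set is independent. The vector $g$ is computed with an error of at most $\zeta=1/(TN^2)$ in each coordinate, and the classes are formed from the computed values. No $M_t$ increases the maximum norm, so rounding errors merely add up, and $O(\log n)$ bits suffice.

Let $\Pi=\pi(B)$ and $P_t=M_t\cdots M_1$. Define the potential
$$\Phi_t=\sum_{u,v\in B}\pi(u)P_t(u,v)^2,$$
so that $\Phi_0=\Pi$.

**Lemma 6** *If $B\neq\emptyset$, then $\Phi_T<\Pi/(4N)$ with probability at least $1-8/N$.*

**Proof.** Fix the first $t-1$ rounds, and let $y$ and $s$ be the packing and the slacks of round $t$. By convexity, every $f\in\mathbb R^B$ satisfies
$$\begin{aligned}\sum_u\pi(u)(M_tf)(u)^2&\le\tfrac12\sum_{uv}y(uv)(f(u)-f(v))^2\\&=\sum_u(\pi(u)-s(u))f(u)^2-\tfrac12\sum_{uv}y(uv)(f(u)+f(v))^2.\end{aligned}$$
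Apply this to each column of $P_{t-1}$. Writing $x_u$ for row $u$ of that matrix, we get
$$\Phi_{t-1}-\Phi_t\;\ge\;\tfrac12\sum_{uv}y(uv)\|x_u+x_v\|^2+\sum_us(u)\|x_u\|^2\;\ge\;0.\tag{4}$$

The exact value of $g(u)$ is $\langle x_u,\xi\rangle$. Call the round *good* if $(g(u)+g(v))^2\le8L\|x_u+x_v\|^2$ for all $u,v\in B$, including $u=v$. By Hoeffding's inequality, a given pair fails with probability at most $2N^{-4}$. The round is therefore good with probability at least $1-2N^{-2}$.

If $u$ and $v$ are in the same class but $g(u)g(v)<0$, then one of the two numbers has absolute value at most $\zeta$, and the other at most 1. Hence $(g(u)+g(v))^2\ge g(u)^2+g(v)^2-2\zeta$ whenever $y(uv)>0$. In a good round, (4) now gives
$$\Phi_{t-1}-\Phi_t\ge\frac{Z}{16L}-\zeta\Pi,\qquad\text{where } Z=\sum_u\pi(u)g(u)^2.$$
The mean of $Z$ is $\Phi_{t-1}$, and $Z\le N\Phi_{t-1}$ always. Good rounds thus contribute at least $\Phi_{t-1}/2$ to this mean, and
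$$\mathbb E\,\Phi_t\le\Bigl(1-\frac1{32L}\Bigr)\Phi_{t-1}+\zeta\Pi.$$
Consequently $\mathbb E\,\Phi_T\le(e^{-T/(32L)}+T\zeta)\Pi\le2\Pi/N^2$. The lemma follows from Markov's inequality. □

**Theorem 7** *If $J$ has an independent set of weight at least $(\frac12-\varepsilon)\rho$, then* SignWalk *returns one of weight at least $\varepsilon\rho$ with probability at least $0.99$. On every input it runs in time $O(|V(J)|+|E(J)|+Tm'+T^2)$, where $m'$ is the number of edges that are not self-loops.*

**Proof.** We have $|B|\le2m'/T$, and each $M_t$ is applied in time $O(|B|)$. A round therefore takes time $O(m'+T)$, which gives the time bound.

Let $\sigma$ be $+1$ on the assumed independent set and $-1$ elsewhere. Then $\sigma(u)+\sigma(v)\le0$ on every edge. Suppose that all recorded sets weigh less than $\varepsilon\rho$. By Lemma 6, it is enough to deduce that $B\ne\emptyset$ and $\Phi_T\ge\Pi/(4N)$.

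The low vertices weigh at most $(T+1)\varepsilon\rho\le\rho/8$, and the first packing takes at most this much from the other vertices. The vertices without self-loops weigh at least $(\frac12-\varepsilon)\rho$. Hence $\Pi\ge\rho/5$.

Initially $\sum_v r(v)\sigma(v)\ge-2\varepsilon\rho$. This sum does not decrease when the vertices with self-loops are deleted, or when the weights are replaced by the slacks of the first packing. Dropping the low vertices then decreases it by at most $\varepsilon\rho$. Therefore,
$$\sum_{v\in B}\pi(v)\sigma(v)\ge-3\varepsilon\rho.$$

Write $\|f\|_\pi=\sum_u\pi(u)|f(u)|$. Consider round $t$, whose slacks satisfy $s(B)\le2\varepsilon\rho$. Let $q$ be the total of $y_t$ over the edges with $\sigma=-1$ at both ends. Since $\sum_v\pi(v)\sigma(v)=\sum_v s(v)\sigma(v)-2q$, we have $2q\le5\varepsilon\rho$. Moreover,
$$\pi(u)\,(\sigma-M_t\sigma)(u)=s(u)\sigma(u)+\sum_{uv}y_t(uv)\,\frac{\sigma(u)+\sigma(v)}2 .$$
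It follows that $\|\sigma-M_t\sigma\|_\pi\le s(B)+2q\le7\varepsilon\rho$.

No $M_t$ increases $\|\cdot\|_\pi$, and $\sigma-P_t\sigma=(\sigma-M_t\sigma)+M_t(\sigma-P_{t-1}\sigma)$. Hence
$$\|\sigma-P_T\sigma\|_\pi\le7T\varepsilon\rho=\rho/10\le\Pi/2,$$
and so $\|P_T\sigma\|_\pi\ge\Pi/2$. Two applications of the Cauchy–Schwarz inequality give
$$\Pi/4\le\sum_u\pi(u)(P_T\sigma)(u)^2\le N\Phi_T.\qquad\square$$

## 4 Weighted Feedback Vertex Set

We now improve the set $F$ of Section 2. In Section 4.1 we build a graph on a subset of $F$ that tells which vertices can be returned to $G$ together. In Section 4.2 we find a heavy set of such vertices.

### 4.1 The conflict graph

We dismantle a fresh copy $H$ of $G$. The vertices of $F$ are called *terminals*, and they are never bypassed. All other elements, including all edges, are *inner*. The inner vertices always induce a forest.

A *bridge* is either an edge with terminals at both ends, or a tree of this forest together with all edges incident with it. The *legs* of a bridge are its edge ends at terminals. Any two legs are joined by a unique path of inner elements of the bridge.

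> **Algorithm Conflicts** (*Input:* $(G,w)$, feedback vertex set $F$, integer $1\le K\le n$; *Output:* graph $C$, set $Y$)
>
> $H\leftarrow G$; $U,Y\leftarrow\emptyset$; $r(v)\leftarrow w(v)$ for terminals and $r(v)\leftarrow Kw(v)$ for inner vertices;
>
> **while** $H$ is not empty **do** apply one of the following rules, using rule (d) only if no other rule applies:
>
> (a) Remove a vertex of degree at most 1.
>
> (b) Bypass an inner vertex of degree 2.
>
> (c) Take a bridge with at most two inner vertices and at most four legs. For each pair of its legs, create a *conflict edge* $e$ between their terminals. The *cost* $\kappa(e)$ and the owner of $e$ are the residual weight and the owner of a lightest inner element on the path between the two legs. Remove the inner elements of the bridge.
>
> (d) Take a clock step and remove an exhausted element. If it is a terminal, add it to $U$; otherwise add its owner to $Y$.
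>
> $A\leftarrow\{v\in F\setminus U: r(v)>0\}$;
>
> $C\leftarrow$ the graph on $A$ formed by the conflict edges with both ends in $A$.

From here on, $r(v)$ for $v\in F$ denotes the residual weight of $v$ at its removal. The total charge to the terminals is $\Lambda=w(F)-r(F)$. Since the vertices of $U$ are exhausted,
$$r(A)\ge r(F)-\eta\,w(F).\tag{5}$$

The graph $C$ has at most $6m$ edges, and may have self-loops. We keep a list of the edges between terminals. All other instances of rules (a)–(c) are recognized from vertices of bounded degree, as in Lemma 3. By Lemma 2, the algorithm runs in linear time.

At a clock step, terminals have degree at least 2 and inner vertices have degree at least 3. A bridge with $k$ inner vertices then has at least $k+2$ legs. As rule (c) does not apply, every bridge has at least five legs. If $j$ is the total number of legs and $D$ is the sum of $d(v)-1$ over the terminals of $H$, then $j\le2D$.

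**Lemma 8** *Let $I\subseteq A$ be such that all edges of $C[I]$ have finite cost, and let $Y_I$ be the set of their owners. Then $(F\setminus I)\cup Y\cup Y_I$ is a feedback vertex set of $G$, and*
$$K\,w(Y\cup Y_I)\le10\,w(F)+\sum_{e\in E(C[I])}\kappa(e).$$

**Proof.** Suppose that a simple cycle of $G$ avoids the stated set, and follow its image in $H$. Rules (a) and (b) preserve the image. So does rule (d), which removes an element owned by a vertex of $U\cup Y$. If the image used a bridge removed by rule (c), it would contain the path between two legs whose terminals are in $I$, and the cycle would meet $Y_I$. Thus the image is never destroyed. This is impossible, since $H$ ends up empty.

At a clock step, a bridge with $k$ inner vertices and $j'$ legs has $j'+k-1\le2j'$ edges. The sum of $d(v)-1$ over its inner vertices is $j'+k-2\le2j'$. The inner elements are therefore charged at a total rate of at most $26j\le52D$, while the terminals are charged at rate $6D$. Hence the inner elements are charged at most $9w(F)$ in all.

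A vertex $v\in Y$ is charged at least $(1-\eta)Kw(v)$. If $v$ owns a conflict edge $e$, then $Kw(v)$ equals the charge to $v$ plus $\kappa(e)$. Summing over $Y\cup Y_I$ gives the inequality. □

**Lemma 9** *Let $F^*$ be a feedback vertex set of $G$, and let $\beta=Kw(F^*\setminus F)$. Then:*

*(i) $r(F\cap F^*)\le w(F\cap F^*)-\frac35\Lambda+\beta$.*

*(ii) There is a set $E^*\subseteq E(C)$ of total cost at most $6\beta$ such that, in $C-E^*$, every set $S\subseteq A\setminus F^*$ spans at most $2|S|$ edges and no self-loop.*

**Proof.** Call an inner element *hit* if it is a vertex of $F^*$, or an edge whose path in $G$ has an interior vertex in $F^*$. The total residual weight of the hit elements starts at $\beta$, and a bypass does not increase it. Hence the total charge to hit elements is at most $\beta$. So is the total residual weight of the hit elements removed by rule (c).

(i) Consider a clock step. In a bridge with $j'$ legs, the edges outnumber the inner vertices by $j'-1$. There are at most $j/5$ bridges, so
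$$\nu(H)\ge D-j/5\ge\tfrac35D.$$
The hit elements and the terminals in $F^*$ form a solution of $H$. By (1), they are charged at a rate of at least $6\nu(H)$, which is at least $\frac35$ of the rate of all terminals. Summing over the clock steps shows that $F\cap F^*$ is charged at least $\frac35\Lambda-\beta$.

(ii) Let $E^*$ consist of the edges of $C$ whose path contained a hit element when the edge was created. An element lies on at most six such paths, so $E^*$ costs at most $6\beta$.

In each bridge removed by rule (c), consider the legs at $S$. Put two of them in the same class if the path between them has no hit element; this is an equivalence relation. A class of $a\ge2$ legs gives a connected subgraph of $G-F^*$. These subgraphs are edge-disjoint and meet only at terminals. Since $G-F^*$ is a forest, the legs of a class end at distinct terminals, and the sum of $a-1$ over all classes is at most $|S|$. A class accounts for $\binom a2$ edges of $C-E^*$, and $\binom a2\le2(a-1)$ because $a\le4$. □

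### 4.2 The sampling algorithm

Once $F$ is known, set $N=\max\{|F|,1000\}$ and define $L$, $T$, and $\varepsilon$ by (3). Let
$$p=\frac{\varepsilon}{40},\qquad z=\frac{\varepsilon}{1000},\qquad\gamma=\frac{\varepsilon^2}{1600L},\qquad K=\Bigl\lceil\frac{40}\gamma\Bigr\rceil,\qquad\delta=\frac z{20K}.$$
Thus $\delta=\Theta(1/\log^7N)$. Since $N\le n$ and $n$ is large, we have $K\le n$, $T^2\le n$, and $\eta\le\delta/8$.

For an edge $e=uv$ of $C$, let $\omega(e)=\min\{r(u),r(v)\}$. Let $\bar p_e=1$ if $e$ is a self-loop and $\bar p_e=p$ otherwise, and put
$$p_e=\min\{\bar p_e,\ \kappa(e)/\omega(e)\}.$$
The edge is *cheap* if $p_e=\kappa(e)/\omega(e)$, and *expensive* otherwise.

> **Algorithm SampleFVS** (*Input:* $(G,w)$; *Output:* feedback vertex set of $G$)
>
> Compute $F$ by FirstSet, and then $C$ and $Y$ by Conflicts;
>
> Form a graph $J$ on $A$ by taking each edge $e$ of $C$ independently with probability $p_e$;
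>
> Compute an independent set $S$ of $(J,r)$ by SignWalk;
>
> Color the graph of expensive edges on $S$ greedily in smallest-last order, and let $I$ be a color class of largest weight $r$;
>
> $F'\leftarrow(F\setminus I)\cup Y\cup Y_I$; output the lighter of $F$ and $F'$.

Smallest-last coloring takes linear time. It uses at most $k+1$ colors if every nonempty subgraph has a vertex of degree at most $k$ [MB83]. Expensive self-loops are always sampled, so $S$ spans none. All edges of $C[I]$ are therefore cheap and have finite cost. By Lemma 8, the output is always a feedback vertex set.

**Lemma 10** *With probability at least $0.99$, every independent set $S'$ of $J$ satisfies*
$$\sum_{e\in E(C[S'])}p_e\le2L\,|S'|\qquad\text{and}\qquad\sum_{e\in E(C[S'])}p_e\,\omega(e)\le2L\,r(S').$$

**Proof.** A set $S'$ that violates the first inequality is independent in $J$ with probability at most $e^{-2L|S'|}=N^{-2|S'|}$. The sum of these bounds over all nonempty sets is at most $(1+N^{-2})^N-1\le2/N$. For the second inequality, apply the first to $\{v\in S':r(v)>t\}$ and integrate over $t\ge0$. □

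We come to the main result.

**Theorem 11** *There is an absolute constant $c>0$ for which the following holds. For every graph with nonnegative vertex weights and finite $\mu$,* SampleFVS*, preceded by the preprocessing of Section 2, outputs a feedback vertex set in expected time $O(n+m)$. With probability at least $3/4$, and also in expectation, its weight is at most*
$$\Bigl(2-\frac c{\log^7n}\Bigr)\mu .$$
*If all weights are $1$ or $\infty$, then $\log n$ can be replaced by $\log(\mu+2)$.*

**Proof.** The expected number of edges of $J$ other than self-loops is at most $6pm$, and $pT\le1$. By Theorem 7, SignWalk takes expected linear time. So do all the other steps.

We first work with the integer weights of Lemma 1. Let $F^*$ be an optimal solution and let $W=w(F)$. If $W\le(2-\delta)\mu$, the output has ratio at most $2-\delta$. So assume that $W>(2-\delta)\mu$. Then $w(F\cap F^*)\le\mu\le(\frac12+\delta)W$, and Theorem 5 gives
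$$w(F^*\setminus F)\le16(\delta+2\eta)\mu\le20\,\delta W.$$
Thus $\beta\le zW$ in Lemma 9.

*The set $A\setminus F^*$ is heavy.* Put $\rho=r(A)$. By Lemma 9(i),
$$0\le r(F\cap F^*)\le(\tfrac12+\delta+z)W-\tfrac35\Lambda.$$
Hence $\Lambda\le0.84\,W$, and (5) gives $\rho\ge W/8$. The same inequality and (5) also give
$$r(A\cap F^*)\le\tfrac12(W-\Lambda)+(\delta+z)W\le\tfrac12\rho+2zW\le(\tfrac12+16z)\rho.$$

*The sample has a heavy independent set.* Apply Lemma 9(ii) to the sets $\{v\in A\setminus F^*:r(v)>t\}$ and integrate over $t$. This shows that the edges of $C-E^*$ inside $A\setminus F^*$ have total $\omega$-weight at most $2\rho$. None of them is a self-loop, so each is sampled with probability at most $p$. Also,
$$\sum_{e\in E^*}p_e\,\omega(e)\le6\beta\le48z\rho.$$
By Markov's inequality, with probability at least $0.9$ the edges of $J$ inside $A\setminus F^*$ have total $\omega$-weight at most $(20p+480z)\rho$. Deleting a lighter end of each then leaves an independent set of $J$ of weight at least
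$$(\tfrac12-496z-20p)\rho\ge(\tfrac12-\varepsilon)\rho.$$
Therefore, with probability at least $3/4$, Theorem 7 gives $r(S)\ge\varepsilon\rho$ and the conclusion of Lemma 10 holds. Assume that both occur.

*The set $F'$ is light.* Every subset $S'$ of $S$ spans at most $2L|S'|/p$ expensive edges. The coloring thus uses at most $4L/p+1\le5L/p$ colors, and
$$w(I)\ge r(I)\ge\frac{p\,\varepsilon\rho}{5L}\ge\gamma W.$$
The edges of $C[I]$ are cheap, so their total cost is $\sum p_e\omega(e)\le2L\,r(I)$. Since $10/K\le\gamma/4$ and $2L/K\le1/4$, Lemma 8 yields
$$w(F')\le W-r(I)+\frac{10W+2L\,r(I)}K\le\Bigl(1-\frac\gamma2\Bigr)W.$$
By Theorem 5, $W\le2\mu/(1-\eta)\le(2+\delta/2)\mu$. As $\gamma\ge2\delta$, we conclude that $w(F')\le(2-\delta)\mu$.

In all cases, then, the ratio is at most $2-\delta$ with probability at least $3/4$, and it never exceeds $2+\delta/2$. Its expectation is at most $2-\delta/2$. Returning to the original weights multiplies the ratio by at most $1+1/n$, by Lemma 1. Since $1/n\le\delta/8$, both guarantees hold with the bound $2-\delta/4$.

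Finally, $\delta=\Theta(1/\log^7N)$ and $N\le n$. If all original weights are $1$ or $\infty$, then Theorem 5 and Lemma 1 give $|F|\le3\mu$ for those weights, so $\log N=O(\log(\mu+2))$. □

## 5 The Loop Cutset Problem and its Application

A *loop* of a directed graph $D$ is a subgraph that becomes a cycle when directions are ignored. A *loop cutset* is a set of vertices that contains, from each loop, a vertex with an outgoing edge in that loop. The conditioning method for Bayesian networks enumerates all assignments to a loop cutset. Its cost is therefore exponential in the weight of the cutset, where a variable weighs the logarithm of its domain size.

We use the *splitting graph* of [BGNR98]. Each vertex $v$ is replaced by two adjacent vertices, $v_{\rm in}$ of weight $\infty$ and $v_{\rm out}$ of weight $w(v)$. Each directed edge $u\to v$ is replaced by the undirected edge $u_{\rm out}v_{\rm in}$. By [BGNR98, Lemma 14], a set $X$ is a loop cutset of $D$ if and only if $\{v_{\rm out}:v\in X\}$ is a feedback vertex set of the splitting graph.

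**Theorem 12** *In a directed graph with $n$ vertices, $m$ edges, and finite nonnegative vertex weights, a loop cutset can be found in expected time $O(n+m)$ whose performance ratio is $2-\Omega(1/\log^7n)$, with probability at least $3/4$ and in expectation. For unit weights, $\log n$ can be replaced by $\log(k+2)$, where $k$ is the size of a smallest loop cutset.*

**Proof.** The splitting graph has $2n$ vertices and $n+m$ edges, and the correspondence above preserves weights. Apply Theorem 11. □

## 6 Discussion

Doubling every edge of a graph turns its vertex covers into exactly the feedback vertex sets of the new graph. Theorem 11 therefore applies to weighted vertex cover as well. The same reduction carries over the hardness results [KR08, Op26], so a constant margin should not be expected in polynomial time.

The improvement is asymptotic, and the constant $c$ that our proof yields is very small. The margin is of order $\varepsilon^3/L$. One factor $\varepsilon$ is the relative weight of the independent set in the sample. A factor $\varepsilon/L$ is lost in passing from the sample to the conflict graph. The last factor $\varepsilon$ limits the weight that an optimal solution may have outside $F$. We do not know whether the margin $1/\sqrt{\log n}$ of [Ka09] can be reached in linear time.

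The success probability can be raised to any constant below 1 by repetition. Algorithms FirstSet and Conflicts are deterministic. Whether the whole of Theorem 11 has a deterministic counterpart remains open.
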